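# Convergent Diagrammatics for the Inverse Problem in Bounded Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a pairwise model to measured averages and correlations amounts to computing a second Legendre transform. A common analytical route is a formal expansion in weak correlations around independent, non-Gaussian variables. We prove that this expansion converges for bounded scalar or vector spins with nondegenerate one-site covariances, as soon as the matrix of intersite correlations is small in operator norm. The threshold depends on the one-site laws but not on the number of spins, and no bound on the row sums of the correlations is needed. The radius of convergence equals the inverse operator norm, up to a factor controlled by the smallest one-site variance. For Ising spins, and for Potts spins with all pair marginals prescribed, we also give every order in closed form. Around the ideal gas, in contrast, the expansion diverges for bounded correlations of one sign that stay away from zero in some region.

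## 1. Motivations

Suppose that the averages and pair correlations of many spins have been measured, and that we want the Boltzmann weight with one- and two-body terms that reproduces them. The couplings are derivatives of an effective potential, the second Legendre transform of the free energy. Morita and Hiroike [3] and De Dominicis [4] expanded this functional for simple liquids, and Sessak and Monasson [2] did so for Ising spins. Kühn and van Wijland [1] brought these cases into one scheme, which applies around any solvable one-body theory. It generates each order in the correlations from the lower ones. They carry it to fourth order for spins and identify the surviving diagrams at all orders for the ideal gas. Further cancellations and resummations are found in [5, 6].

These expansions are formal: they do not say for which data the series converges, or how large the truncation error is. The closest rigorous results known to us concern gases. Koralov [7] constructs a lattice pair potential at small density from absolutely summable correlations. Jansen, Kuna and Tsagkarogiannis [8] prove convergence for the first Legendre transform, and the two-point analogue is raised as a problem in [9]. The expansion of the pair potential in [10] takes correlation functions of all orders as its input.

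Summability is a severe restriction for spin data. Correlations $\pm\epsilon/\sqrt n$ with random signs between $n$ spins have absolute row sums of order $\epsilon\sqrt n$, although their operator norm is of order $\epsilon$. In the direct problem with real couplings, spectral conditions are known to control mixing [11, 12] and, together with bounded row sums, the free energy [13]. Convergence of a series requires control at complex couplings, where the convexity behind those results is unavailable.

We show that the operator norm governs the weak-correlation expansion for bounded spins. We also extend the all-order description of the diagrams from the ideal gas to Ising and Potts spins. Sections 2 and 3 give the setting and the results. Section 4 proves an inequality for Gaussian theories, Section 5 carries it over to non-Gaussian ones, and Section 6 solves the inverse problem. Sections 7 and 8 treat discrete spins and liquids.

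## 2. The second Legendre transform

Consider spins $\psi_x\in\mathbb R^d$ on sites $x=1,\dots,n$. Let $\mu_x$ be the law of $\psi_x$ in the uncoupled theory, with the one-body source adjusted to give the prescribed average $\phi_x$. Put $s_x=\psi_x-\phi_x$. We assume that

$$|s_x|\le1,\qquad \kappa_x:=\mathbb E\,s_xs_x^{\mathsf T}\ \text{ is invertible}.\tag{1}$$

For bounded spins the first condition is a choice of units. No symmetry of $\mu_x$ is assumed.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the associated operator norm. Dot products of complex vectors are bilinear. Let $\kappa$ be block diagonal with blocks $\kappa_x$, and let $\lambda$ be its smallest eigenvalue.

Let $\mathcal O$ be the space of real symmetric $nd\times nd$ matrices whose diagonal $d\times d$ blocks vanish. The data are the intersite covariances $\Delta\in\mathcal O$, all entries of which are prescribed. With $\mu=\bigotimes_x\mu_x$, define

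$$W[j,K]=\ln\int e^{j\cdot s+\frac12s^{\mathsf T}Ks}\,d\mu,\qquad \Gamma^{\rm int}[\Delta]=\sup_{j,\ K\in\mathcal O}\Big\{\tfrac12\operatorname{tr}K\Delta-W[j,K]\Big\}.\tag{2}$$

After a shift of the one-body source, this is the interacting part $\Gamma[\phi,\Delta]-\Gamma^0[\phi]$ of the effective potential in [1]. A pair $(j,K)$ *solves the inverse problem* if, under the weight in (2), $s$ has mean zero and intersite covariances $\Delta$. Such a pair attains the supremum.

The statistics $s_x$ and $s_xs_y^{\mathsf T}$, $x<y$, are centered and have nondegenerate covariance under $\mu$. Hence $W$ has a positive definite Hessian, is minimal at zero, and tends to infinity at infinity. In particular, a solution is unique when it exists. The set of solvable $\Delta$ is open, and on it the solution is analytic and

$$d\Gamma^{\rm int}=\tfrac12\operatorname{tr}(K\,d\Delta).\tag{3}$$

We write $\Gamma^{{\rm int},k}$, $j^{(k)}$ and $K^{(k)}$ for the Taylor terms of degree $k$ in $\Delta$. The $\Gamma^{{\rm int},k}$ are the terms that the diagrams of [1] compute.

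## 3. Effective potential in powers of the correlations

### 3.1. The radius of convergence

As in [1], a line of a diagram carries the matrix $M$ below. We need one more number to describe the one-site laws:

$$M=\kappa^{-1}\Delta\kappa^{-1},\qquad b=\max_x\mathbb E|\kappa_x^{-1}s_x|.$$

Since $\mathbb E\,s_x^{\mathsf T}\kappa_x^{-1}s_x=d$, assumption (1) gives $1\le b\le1/\lambda$. The expansion starts with $\Gamma^{{\rm int},2}=\frac14\operatorname{tr}\Delta M$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (1), let $\Delta\in\mathcal O$, and put $\theta=Cb^2\|M\|$.*

*(a) For all $k\ge2$,*

$$|\Gamma^{{\rm int},k}|\le\theta^{k-2}\,\Gamma^{{\rm int},2},\qquad \|K^{(k)}\|\le\theta^{k-1}\|M\|,\qquad \max_x|j_x^{(k)}|\le\theta^{k-1}\|M\|.$$

*(b) If $\theta<1$, then $\big(\sum_kj^{(k)},\sum_kK^{(k)}\big)$ solves the inverse problem, and $\Gamma^{\rm int}=\sum_k\Gamma^{{\rm int},k}$.*

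*(c) For $\Delta\ne0$, the radius of convergence $R$ of $\sum_kt^k\Gamma^{{\rm int},k}$ satisfies*

$$\frac{\lambda^4}{C\|\Delta\|}\le\frac1\theta\le R\le\frac1{\|\Delta\|}.$$

When $\theta<1$, truncation after order $p\ge2$ therefore leaves an error of at most $\theta^{p-1}\Gamma^{{\rm int},2}/(1-\theta)$. Part (b) also shows that the data are realizable, which was not assumed. By (c), the operator norm gives the right scale for every individual $\Delta$.

For Ising spins in $\{0,1\}$, one has $b=2$ at every magnetization. For $q$-state Potts spins with values $0,e_1/\sqrt2,\dots,e_{q-1}/\sqrt2$, one has $b=\sqrt2\,(q-1+\sqrt{q-1})$ for all positive marginals. In these cases the threshold on $\|M\|$ depends only on $q$. Heisenberg spins are covered as well. Our constant $C$ is very large, and we have not tried to optimize it.

### 3.2. All orders for discrete spins

Let $\mathcal G_k$ be the set of isomorphism classes of simple graphs with solid and dashed edges such that:

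1. the graph has at least four vertices and is three-connected, counting both kinds of edges;
2. it has $k$ solid edges, and at least two of them meet at every vertex.

These graphs have at most $k$ vertices, so $\mathcal G_k$ is finite. Assign a site $x_v$ to each vertex $v$. Draw spins $s_v\sim\mu_{x_v}$ independently, even when sites coincide, and put

$$\operatorname{val}G=\sum_{(x_v)}\ \prod_{uv\text{ dashed}}(-\delta_{x_ux_v})\ \mathbb E\prod_{uv\text{ solid}}s_u^{\mathsf T}M_{x_ux_v}s_v.$$

**Theorem 2.** *Assume (1), and suppose that each $\mu_x$ is supported on $d+1$ points, so that $\Delta$ fixes all pair marginals. Then, for every $k\ge3$,*

$$\Gamma^{{\rm int},k}=\frac{(-1)^k}{2k(k-1)}\sum_{x\ne y}\mathbb E\,(s_x^{\mathsf T}M_{xy}s_y)^k+\frac{(-1)^k}{2k}\operatorname{tr}(\kappa M)^k-\sum_{G\in\mathcal G_k}\frac{\operatorname{val}G}{|\operatorname{Aut}G|}.\tag{4}$$

*Automorphisms are required to preserve the kind of each edge.*

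The first two terms are the watermelons and the rings. Formula (4) makes no reference to lower orders.

## 4. An estimate for Gaussian theories

For a complex symmetric matrix $\Sigma$ and a polynomial $Q$, write

$$\mathbb G_\Sigma Q=e^{\frac12\partial^{\mathsf T}\Sigma\partial}Q\big|_0$$

for the Gaussian average defined by Wick's rule. A polynomial is *multi-affine* if its degree in each variable is at most one. We write $\|P\|_\infty$ for the maximum of $|P|$ on the unit polydisc.

A monomial has factorially many Wick pairings. The next lemma shows that, for multi-affine polynomials, Gaussian variables nevertheless behave like bounded ones. It is in the spirit of the multilinear Grothendieck inequalities of Blei [16].

**Lemma 3.** *For every multi-affine $Q$, in any number of variables,*

$$|\mathbb G_\Sigma Q|\le\max\big\{|Q(y)|:\ |y_i|\le768\,\|\Sigma\|^{1/2}\text{ for all }i\big\}.$$

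*Proof.* Odd degrees do not contribute. Fix the number of variables and an even $k\ge2$. Let $\gamma<\infty$ be the least number such that

$$|\mathbb G_\Sigma P|\le(\gamma\|\Sigma\|^{1/2})^k\|P\|_\infty$$

for all $\Sigma$ and all multi-affine $P$ homogeneous of degree $k$. We first show that $\gamma\le256$.

Let $\|P\|_\infty=1$, and let $g$ be a real centered Gaussian vector with covariance $0\le\Sigma\le1$. The function

$$F(z)=\mathbb E\,P\big((g_ie^{-zg_i^2/2})_i\big)$$

is holomorphic for $\operatorname{Re}z>-1$. We bound it in two ways on the circle $|z|=1/4$.

On one third of this circle, $\operatorname{Re}z\ge1/8$. There $|g_ie^{-zg_i^2/2}|\le2$, so $|F(z)|\le2^k$.

For the second bound, let $D=\operatorname{diag}(\eta_i)$ with $|\eta_i|\le1/2$, and put

$$\Sigma_\eta=\Sigma(1+D\Sigma)^{-1},\qquad d_i(\eta)=\exp\big(-\tfrac12[\ln(1+D\Sigma)]_{ii}\big).$$

Then $\Sigma_\eta$ is symmetric, $\|\Sigma_\eta\|\le2$ and $|d_i|\le\sqrt2$. For a set $S$ of indices, write $g^S=\prod_{i\in S}g_i$. At $\eta=z1_S$ the rows of $\ln(1+D\Sigma)$ outside $S$ vanish, so Gaussian integration gives

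$$\mathbb E\prod_{i\in S}g_ie^{-zg_i^2/2}=\Big[\prod_{i\in S}d_i(\eta)\ \mathbb G_{\Sigma_\eta}g^S\Big]_{\eta=z1_S}.$$

By Cauchy's formula, evaluation at $z1_S$ is the average over the torus $|\eta_i|=1/2$ against the kernel $\prod_{i\in S}(1-z/\eta_i)^{-1}$. Summing over the monomials of $P$, we get

$$F(z)=\mathbb E_\eta\,\mathbb G_{\Sigma_\eta}P\Big(\Big(\frac{d_i(\eta)\,g_i}{1-z/\eta_i}\Big)_i\Big).$$

Hence $|F(z)|\le(4\gamma)^k$ on the whole circle. Since $\ln|F|$ is subharmonic, the two bounds give

$$|\mathbb G_\Sigma P|=|F(0)|\le\big(2^{1/3}(4\gamma)^{2/3}\big)^k.$$

We now remove the positivity of $\Sigma$. The quantity $\mathbb G_\Sigma P$ is homogeneous of degree $k/2$ in $\Sigma$ and does not involve its diagonal. For real $\Sigma$ with $\|\Sigma\|\le1$, passing to $(1+\Sigma)/2$ therefore costs a factor $2^{k/2}$. For complex $\Sigma$, the number $2^{-k/2}\mathbb G_\Sigma P$ is the top Fourier coefficient of $\vartheta\mapsto\mathbb G_{\operatorname{Re}(e^{i\vartheta}\Sigma)}P$, which costs another $2^{k/2}$. Thus $\gamma\le2\cdot2^{1/3}(4\gamma)^{2/3}$, that is, $\gamma\le256$.

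Finally, let $|Q|\le1$ on the polydisc in the statement. By Carathéodory's coefficient inequality on each complex line, the homogeneous parts $Q_k$ with $k\ge1$ are bounded there by $2(1-|Q_0|)$. As in Bohr's inequality,

$$|\mathbb G_\Sigma Q|\le|Q_0|+2(1-|Q_0|)\sum_{k\ge1}3^{-k}=1.\qquad\square$$

## 5. Expansion around an uncorrelated non-Gaussian theory

### 5.1. The direct problem at a self-consistent mean

Let $\nu_x$ be complex measures on the unit ball of $\mathbb R^d$, with total mass one and total variation at most $4$. We write $\nu_x=w_x\pi_x$, where $\pi_x$ is a probability measure and $|w_x|\le4$, and we put $\nu=\bigotimes_x\nu_x$.

For a complex symmetric $K$, define formal power series $m$ and $\chi$ in $K$ by

$$\begin{aligned}\int(s-m)\,e^{\frac12(s-m)^{\mathsf T}K(s-m)}\,d\nu&=0,\\ \int\big[(s-m)(s-m)^{\mathsf T}-\chi\big]\,e^{\frac12(s-m)^{\mathsf T}K(s-m)}\,d\nu&=0.\end{aligned}\tag{5}$$

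These equations determine the homogeneous terms $m^{(k)}$ and $\chi^{(k)}$ recursively, as polynomials in $K$ and in the moments of the $\nu_x$.

**Proposition 4.** *There is an absolute constant $C_1$ such that, for all $k\ge0$,*

$$\max_x|m_x^{(k)}|\le C_1^{k+1}\|K\|^k,\qquad\|\chi^{(k)}\|\le C_1^{k+1}\|K\|^k.$$

The proof occupies the rest of this section. By homogeneity we may take $\|K\|\le1$ and replace $K$ by $t^2K$ in (5). Identities involving $t$ are understood as identities of formal power series.

Introduce a Hubbard–Stratonovich field $g=(g_x)$, and put

$$f_x=\int e^{ts\cdot g_x}d\nu_x(s),\qquad\omega_x=\frac1{f_x},\qquad\langle F\rangle=\frac{\mathbb G_K\big[F\,e^{-tm\cdot g}\prod_xf_x\big]}{\mathbb G_K\big[e^{-tm\cdot g}\prod_xf_x\big]}.$$

Inserting $\omega_x$ removes the weight of site $x$. We use the shift formula $\mathbb G_K[F(g)e^{u\cdot g}]=e^{u^{\mathsf T}Ku/2}\,\mathbb G_KF(g+Ku)$ with $u=t(s-m)$. Together with (5), it gives

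$$\langle g\rangle=0,\qquad\langle gg^{\mathsf T}\rangle=K+t^2K\chi K,\qquad m_x=\Big\langle\omega_x\int s\,e^{ts\cdot g_x}d\nu_x\Big\rangle.\tag{6}$$

Several independent copies of the system form a system of the same kind, with coupling $K\oplus\dots\oplus K$. We keep the same notation for it. Fix the absolute constants

$$c_0=4608,\qquad\alpha=20ec_0,\qquad L=1200\alpha+c_0,\qquad t_0=\frac1{256L^3},\qquad\tau=\frac{t_0}{100}.$$

The following lemma is the non-Gaussian counterpart of Lemma 3. We write $[t^p]$ for the coefficient of $t^p$.

**Lemma 5.** *Take any number of copies and any complex matrix $A$ with $\|A\|\le1$. Let $P(y,\omega)$ be multi-affine, and homogeneous of degree $k$ in $y$ and of degree $l$ in $\omega$. Then, for all $p\ge0$,*

$$\big|[t^p]\langle P(Ag,\omega)\rangle\big|\le\alpha^{k+l}\tau^{-p}\|P\|_\infty.\tag{7}$$

To prove it, we double the system and integrate out the difference of the two fields. Each variable $(Ag)_i$ that survives gains a factor $1/\sqrt2$, and this gain closes a recursion for the best constant in (7). Duplicate variables are classical in correlation inequalities [14]. Our treatment of the difference field adapts the random-walk representation of Brydges, Fröhlich and Spencer [15].

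### 5.2. An identity for two copies

Let $g'$, $f'_x$ and $\omega'_x$ belong to a second copy of the whole system. Put $g^\pm=(g\pm g')/\sqrt2$ and $\Omega_x=\omega_x\omega_x'$. Under the Gaussian average, $g^+$ and $g^-$ are independent, each with covariance $K$.

At every site, draw four independent samples $\sigma_x,\sigma'_x,\xi_x,\xi'_x$ from $\pi_x$. Let $\mathsf E$ denote the average over all these samples. With $\sigma_x^\pm=(\sigma_x\pm\sigma'_x)/\sqrt2$, define four linear forms:

$$u_x^\pm=\sigma_x^\pm\cdot g_x^\pm,\qquad u_x^1=\xi_x'\cdot g_x',\qquad u_x^2=\xi_x\cdot g_x+\xi'_x\cdot g'_x.$$

Put $v_x=w_x(\sigma_x)w_x(\sigma'_x)$ and $a_x=w_x(\xi_x)w_x(\xi'_x)\big(e^{tu_x^1}-e^{tu_x^2}\big)$. Then

$$f_xf'_x=\mathsf E\big[v_xe^{tu_x^+}\cosh(tu_x^-)\big],\qquad\omega_x=1+\Omega_x\,\mathsf Ea_x.\tag{8}$$

The first identity follows by exchanging $\sigma_x$ and $\sigma'_x$. The second follows from $\mathsf Ea_x=f'_x-f_xf'_x$.

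Next, introduce auxiliary variables $z_x$ and $\eta_x$. Let $\hat\eta$ be block diagonal with blocks $\eta_x\sigma_x^-(\sigma_x^-)^{\mathsf T}$, and put

$$\Sigma(\eta)=K(1-\hat\eta K)^{-1},\qquad U_{x,r}=v_xe^{tu_x^+}\sum_{i\ge0}\frac{(2i-1)!!}{(2i+2r-1)!!}\,\frac{(tu_x^-)^{2i}}{(2i)!},$$

with $(-1)!!=1$. Define a linear map $\Lambda_x$ on the monomials in $(z_x,\eta_x)$ by

$$\Lambda_x1=1,\qquad\Lambda_xz_x=\Omega_x,\qquad\Lambda_x\eta_x^r=\Omega_xt^{2r}U_{x,r}\quad(r\ge1),$$

and by zero on all other monomials. Let $\Lambda=\bigotimes_x\Lambda_x$.

We claim that, for every set $D$ of sites and every polynomial $G(g^+,g^-)$,

$$\langle\Omega^DG\rangle=\mathsf E\,\big\langle\Lambda\big[z^D\,\mathbb G^-_{\Sigma(\eta)}G\big]\big\rangle,\tag{9}$$

where $\mathbb G^-$ averages over $g^-$ only, and $\Omega^D$, $z^D$ are products over $D$.

To see this, let $\Theta$ be the linear map $\eta^r\mapsto t^{2r}/(2r-1)!!$. Expanding the exponential shows that

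$$\Theta\big[e^{\eta u^2/2}\big]=\cosh(tu),\qquad v_xe^{tu_x^+}\,\Theta\big[\eta^re^{\eta(u_x^-)^2/2}\big]=t^{2r}U_{x,r}.$$

The numerator on the left of (9) is the Gaussian average of $G\,e^{-\sqrt2\,tm\cdot g^+}\prod_{x\notin D}f_xf'_x$. We insert (8) and represent each hyperbolic cosine through $\Theta$. The average over $g^-$ then becomes

$$\mathbb G_K^-\big[G\,e^{\frac12g^-\cdot\hat\eta g^-}\big]=\mathbb G^-_{\Sigma(\eta)}[G]\ \ \mathbb G_K^-\big[e^{\frac12g^-\cdot\hat\eta g^-}\big],$$

with $\eta_x=0$ on $D$. This identity is the usual change of covariance for positive definite $K$. It extends to all $K$ because each order in $\eta$ is polynomial in $K$.

Now expand the first factor on the right in monomials $\prod_x\eta_x^{r_x}$. The coefficient of a monomial does not depend on $g^-$, nor on the samples at sites with $r_x=0$. Such a site outside $D$ therefore gives back $f_xf'_x$. A site with $r_x\ge1$ gives $t^{2r_x}U_{x,r_x}=f_xf_x'\,\Lambda_x\eta_x^{r_x}$. A site in $D$ gives $1=f_xf'_x\,\Lambda_xz_x$. This proves (9).

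### 5.3. Keeping the observables multi-affine

Fix the order $p$, and discard all powers $u^i$ with $i>p$ in the series defining $a_x$ and $U_{x,r}$. This does not affect the coefficient of $t^p$. For each of the four forms at each site, write

$$\frac{u^i}{i!}=y_1y_2\cdots y_i,\qquad y_i=\frac ui.$$

We call these $y_i$ the *new legs*, and we call the components of $Ag$ the *old legs*. Each form has its own new legs, so $a_x$ and $U_{x,r}$ are multi-affine in disjoint sets of variables.

The matrix that maps $(g,g')$ to the new legs is block diagonal in the sites. In each block the squared norms of the rows sum to at most $7\pi^2/6<16$. The matrix therefore has norm at most $4$.

Regard the new legs, the $\omega_x$ and the $\omega'_x$ as independent complex variables. Let $\mathcal D$ be the domain on which they all have modulus at most $L$ and $|t|\le t_0$. Summing geometric series gives, on $\mathcal D$,

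$$|a_x|\le64t_0L=\frac1{4L^2},\qquad|U_{x,r}|\le64,\qquad\frac{|\Lambda_xz_x|}{4L^2}+\sum_{r\ge1}4^r|\Lambda_x\eta_x^r|\le\frac12.$$

By Appendix A.1, at each point of $\mathcal D$ the map $\Lambda$ is integration against a *probability* measure on the torus $|z_x|=4L^2$, $|\eta_x|=1/4$. On this torus,

$$|1+z_xa_x|\le2,\qquad\|\hat\eta\|\le\tfrac12,\qquad\|\Sigma(\eta)\|\le2.\tag{10}$$

### 5.4. Closing the recursion

*Proof of Lemma 5.* Fix the original system and an integer $N$. Let $B$ be the least constant such that (7) holds with an extra factor $B$ on the right, for all numbers of copies, all $A$ and $P$, and all $k+l+3p\le N$. Appendix A.2 shows that $B<\infty$. This is where $\langle g\rangle=0$ is needed. We prove that $B\le1$.

Let $\|P\|_\infty=1$. By (8) and multi-affinity, $P(Ag,\omega)=\mathsf E\,P\big(Ag,(1+\Omega_xa_x)_x\big)$. Identity (9) then gives, through order $t^p$,

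$$\langle P(Ag,\omega)\rangle=\mathsf E\langle\widetilde P\rangle,\qquad\widetilde P=\Lambda\Big[\mathbb G^-_{\Sigma(\eta)}P\big(Ag,(1+z_xa_x)_x\big)\Big].$$

Split each old leg, and each leg occurring in some $a_x$, as $y^++y^-$ with $y^\pm$ linear in $g^\pm$. After the average over $g^-$, only the parts $y^+$ of these legs remain.

Thus $\widetilde P$ is multi-affine in three groups of variables:

- the old legs, which are now $Ag^+/\sqrt2$;
- the new legs, whose matrix still has norm at most $4$, since no row has become longer;
- the variables $\omega$ and $\omega'$.

By (10), the covariance of the parts $y^-$ has norm at most $2(\frac12+16)\le36$. Lemma 3 therefore bounds the average over them by a maximum over shifts of modulus at most $c_0$. Suppose that the old legs have modulus at most $r$, the new legs at most $L-c_0$, the $\omega$ and $\omega'$ at most $L$, and that $|t|\le t_0$. Then

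$$|\widetilde P|\le(r+c_0)^k\,2^l.$$

Decompose $\widetilde P=\sum t^iP_{i,k',k'',l'}$, where $k'$, $k''$ and $l'$ are the degrees in the three groups. Here $k'\le k$. For $\ell=k-k'\ge1$,

$$\inf_{r>0}\frac{(r+c_0)^k}{r^{k'}}\le\Big(\frac{ekc_0}\ell\Big)^\ell\le\binom k\ell(ec_0)^\ell,$$

and the infimum is $1$ for $\ell=0$. Cauchy's estimates now give

$$\|P_{i,k',k'',l'}\|_\infty\le\binom k{k'}(ec_0)^{k-k'}\,2^l\,t_0^{-i}(L-c_0)^{-k''}L^{-l'}.\tag{11}$$

Every new leg is accompanied by a factor $t$, and every $\Omega_x$ by at least one such factor. Hence $k''\le i$ and $l'\le2i$, so

$$k'+k''+l'+3(p-i)\le N.$$

Multiply the old legs by $4/3$ and the new legs by $1/12$. Together they then come from a matrix of squared norm at most $\frac89+\frac19=1$. The definition of $B$ therefore applies to each component, in the doubled system. Using (11),

$$\begin{aligned}\big|[t^p]\langle P(Ag,\omega)\rangle\big|&\le B\ \mathsf E\sum_{i\le p,\,k',k'',l'}\|P_{i,k',k'',l'}\|_\infty\big(\tfrac34\alpha\big)^{k'}(12\alpha)^{k''}\alpha^{l'}\tau^{i-p}\\&\le B\,\tau^{-p}\big(\tfrac34\alpha+ec_0\big)^k\,2^l\,(0.99)^{-3}\\&\le B\,\tau^{-p}(0.8\,\alpha)^{k+l}(0.99)^{-3}.\end{aligned}$$

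For $k+l\ge1$ this is at most $0.83\,B\,\alpha^{k+l}\tau^{-p}$. For $k=l=0$, inequality (7) is trivial. Thus $B\le\max(1,0.83B)$, and finiteness gives $B\le1$. Since $N$ is arbitrary, the lemma follows. $\square$

*Proof of Proposition 4.* Let $F$ be multi-affine in the new legs, $\omega$ and $\omega'$, holomorphic in $t$, and bounded by $1$ on $\mathcal D$. Lemma 5 and the same three geometric series give

$$|[t^p]\langle F\rangle|\le2\tau^{-p}.\tag{12}$$

For a unit vector $e$, (6) gives $e\cdot m_x=\mathsf E\big\langle\omega'_x\,w_x(\xi'_x)\,(e\cdot\xi'_x)\exp(tu_x^1)\big\rangle$. This observable is bounded by $8L$ on $\mathcal D$, so $|m_x^{(k)}|\le16L\tau^{-2k}$.

For the covariance, apply (9) with $D=\emptyset$ to the entries of $g^-(g^-)^{\mathsf T}$. By (6), the left side is $K+t^2K\chi K$. On the right side, $\Sigma(\eta)=K+K\hat\eta(1-K\hat\eta)^{-1}K$. For invertible $K$ we conclude that

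$$t^2\chi=\mathsf E\big\langle\Lambda\big[\hat\eta(1-K\hat\eta)^{-1}\big]\big\rangle.$$

By (10), the matrix in square brackets has norm at most $1$ on the torus. Testing it against two unit vectors and using (12) gives $\|\chi^{(k)}\|\le2\tau^{-2k-2}$. The bound extends to singular $K$ by continuity. $\square$

## 6. From correlations back to couplings

We now prove Theorem 1.

### 6.1. The map to be inverted

Equip the complex pairs $(j,K)$, with $K$ in the complexification of $\mathcal O$, with the norm $\max(\max_x|j_x|,\|K\|)$. For $|j_x|\le1/4$, the measure $\mu_x^j=e^{j_x\cdot s}\mu_x/\mathbb Ee^{j_x\cdot s}$ has a density of modulus at most $2$ with respect to $\mu_x$. Let $m$ and $\chi$ be defined by (5) with $\nu_x=\mu_x^j$, and put

$$\Phi(j,K)=\big(\kappa^{-1}m,\ \kappa^{-1}\chi_{\rm off}\,\kappa^{-1}\big).$$

Here $\chi_{\rm off}$ is $\chi$ without its diagonal blocks. Removing these blocks at most doubles an operator norm.

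To bound $\Phi$ in terms of $b$, we enlarge the spins. Let $\varepsilon$ be a fair sign, and put $\zeta=\varepsilon\,\kappa_x^{-1}s/|\kappa_x^{-1}s|$, with $\zeta=0$ if $s=0$. Give the pair $(s,\varepsilon)$ the measure

$$\big(1+\varepsilon|\kappa_x^{-1}s|/b\big)\,\mu_x^j(ds)\,\mathbb P(d\varepsilon).$$

It has mass one and total variation at most $4$. We apply Proposition 4 to the spins $(s,\zeta)/\sqrt2\in\mathbb R^{2d}$, with the coupling $2K$ acting on the first $d$ components only.

Averaging over the signs leaves the $s$-system unchanged and replaces a single factor $\zeta_x$ by $\kappa_x^{-1}s_x/b$. Hence $\zeta$ has mean $\kappa^{-1}m/b$ and intersite covariance $\kappa^{-1}\chi_{\rm off}\kappa^{-1}/b^2$. It follows that there are absolute constants $r_0\le1/4$ and $C_2\ge1$ such that, on the ball of radius $r_0$, the series for $m$, $\chi$ and $\Phi$ converge uniformly and

$$\|\Phi\|\le C_2b^2.\tag{13}$$

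The sums are holomorphic. The formal equations (5) therefore hold as identities of holomorphic functions on this ball.

### 6.2. Convergence

To first order in $(j,K)$, we have $m=\kappa j$ and $\chi_{\rm off}=\kappa K\kappa$. Thus $\Phi(0)=0$ and $D\Phi(0)$ is the identity. Cauchy's estimate and the Schwarz lemma give

$$\|D\Phi(u)-1\|\le6C_2b^2\|u\|/r_0^2\qquad\text{for }\|u\|<r_0/2.$$

Put $r=r_0^2/(24C_2b^2)$. For $\|v\|<r$, the map $u\mapsto v+u-\Phi(u)$ is a contraction of the closed ball of radius $2r$. Its iterates starting from zero converge uniformly to a holomorphic inverse $\Psi(v)$. This inverse is real for real $v$ and satisfies $\|\Psi\|\le2r$.

Let $M$ be real with $\|M\|<r$, and put $(j,K)=\Psi(0,M)$. Then $m=0$ and $\chi_{\rm off}=\Delta$, so (5) says precisely that $(j,K)$ solves the inverse problem. By Cauchy's estimate and homogeneity, for all real or complex $M$,

$$\|(j^{(k)},K^{(k)})\|\le2r\,(\|M\|/r)^k.\tag{14}$$

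Choose $C$ so that $\theta=4\|M\|/r$. Then (14) gives the bounds on the sources in (a). Integrating (3) along the segment from $0$ to $\Delta$ gives (b).

It remains to bound $\Gamma^{{\rm int},k}$. Equip $\mathcal O$ with the scalar product $(M',M'')=\frac12\operatorname{tr}(\kappa M'\kappa M'')$. By (3), $K^{(k-1)}$ is the gradient of $\Gamma^{{\rm int},k}$ as a function of $M$. Its derivative $H$ at $M$ is therefore self-adjoint, and

$$k(k-1)\Gamma^{{\rm int},k}=(M,HM),\qquad2\Gamma^{{\rm int},2}=(M,M).$$

Apply (14) at $M+zM'$ with $|z|=\|M\|/\|M'\|$. Cauchy's estimate gives $\|HM'\|\le4(\theta/2)^{k-2}\|M'\|$. Every eigenvalue of $H$ thus has modulus at most $4(\theta/2)^{k-2}$. By self-adjointness, for $k\ge3$,

$$|\Gamma^{{\rm int},k}|\le\frac8{k(k-1)}\Big(\frac\theta2\Big)^{k-2}\Gamma^{{\rm int},2}\le\theta^{k-2}\,\Gamma^{{\rm int},2}.$$

This proves (a). The lower bounds in (c) follow, since $b\le1/\lambda$ and $\|M\|\le\|\Delta\|/\lambda^2$.

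### 6.3. Divergence beyond the inverse operator norm

Let $I$ be the largest open interval around zero such that the inverse problem for $t\Delta$ has a solution $(j_t,K_t)$ for all $t\in I$. The function $F(t)=\Gamma^{\rm int}[t\Delta]$ is analytic on $I$. By (2) and (3),

$$W[j_t,K_t]=tF'(t)-F(t).$$

For $t\in I$, the full covariance matrix is positive semidefinite, and its diagonal blocks are at most the identity. Hence $1+t\Delta\ge0$. So $I$ has an endpoint $t_*$ with $|t_*|\le1/\|\Delta\|$.

Suppose that $R>|t_*|$. Then the series agrees with $F$ between $0$ and $t_*$, so $W[j_t,K_t]$ stays bounded as $t\to t_*$. The sources therefore have a limit point, which solves the inverse problem for $t_*\Delta$. Solvability is an open condition, so this contradicts the definition of $t_*$. Theorem 1 is proved. $\square$

## 7. Diagrams for the Ising and Potts models

We deduce Theorem 2 from the following result of Morita and Hiroike [3] and De Dominicis [4], which is rederived in [1]. Consider a gas with pair interactions, possibly an inhomogeneous mixture with hard cores. Let it have density $\rho$ and pair density $\rho\rho(1+h)$. As a formal expansion in $\rho$, its effective potential (minus its entropy) is

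$$\begin{aligned}\Gamma={}&\int\rho(\ln\rho-1)+\frac12\iint\rho\rho\,\big[(1+h)\ln(1+h)-h\big]\\&+\sum_{k\ge3}\frac{(-1)^k}{2k}\operatorname{tr}(\rho h)^k-\sum_G\frac1{|\operatorname{Aut}G|}\int\prod_{\rm vertices}\rho\prod_{\rm edges}h.\end{aligned}\tag{15}$$

The last sum runs over unlabeled three-connected simple graphs with at least four vertices.

Viewing spins as a lattice gas in an entropy expansion is a familiar step; see for instance [17]. The difficulty is that on-site exclusion produces bonds $h=-1$, so infinitely many graphs in (15) contribute at each order in $\Delta$. We remove all but finitely many of them by adding a species of negative density.

*Proof of Theorem 2.* The prescribed pair marginals have densities $1+h_{xy}$ with respect to $\mu_x\otimes\mu_y$, where $h_{xy}=s_x^{\mathsf T}M_{xy}s_y$. The function $h_{xy}$ has mean zero in each argument.

**Polynomial dependence on the marginals.** Consider any finite-state system with positive marginals $p_x$ and pair densities $1+h_{xy}$. Let $\Pi$ be the orthogonal projection in $L^2(\bigotimes_xp_x)$ onto sums of functions of at most two sites. By the Hoeffding decomposition, $\Pi$ is an integer combination of partial averages.

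The solution of the inverse problem has a density $e^U$ with $U=\Pi U$ and $\Pi e^U=1+\sum_{x<y}h_{xy}$. Hence

$$U=\sum_{x<y}h_{xy}-\Pi(e^U-1-U),\qquad\Gamma^{\rm int}=\mathbb E\,Ue^U.$$

By iteration, $\Gamma^{{\rm int},k}$ is a fixed finite combination of products and partial averages of the $h_{xy}$. It is therefore polynomial in the $p_x$. States of weight zero drop out of this polynomial, and states on which $h$ vanishes enter only through their total weight.

**Dilution.** Add two states at each site, called *dummy* and *empty*, and set $h=0$ on both. Give the original states the weights $\epsilon\mu_x$, the dummy state the weight $\epsilon'$, and the empty state the weight $1-\epsilon-\epsilon'$. The functions $h_{xy}$ remain centered. By the previous step, the term of order $k$ for this system is a polynomial $F_k(\epsilon)$ that does not depend on $\epsilon'$. Moreover, $F_k(1)=\Gamma^{{\rm int},k}$.

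For small positive $\epsilon$ and $\epsilon'$, this system is a dilute gas. Its species are the pairs (site, nonempty state), and $h=-1$ between two particles on the same site. There are finitely many species, and the map from activities and intersite Mayer bonds to $(\rho,h)$ is analytic and invertible near zero. So $\Gamma-\sum\rho\ln\rho$ is analytic there, and we may extract the order $k$ in $M$ from (15) term by term.

Draw an intersite bond as a solid edge and a same-site bond as a dashed edge. Then $F_k(\epsilon)$ equals the sum of the diagrams in (15) with $k$ solid edges, as a formal series in $(\epsilon,\epsilon')$.

**Cancellation.** Sum over the state at a vertex.

- A vertex without solid edges carries the factor $\epsilon+\epsilon'$.
- A vertex with exactly one solid edge gives zero, because $h_{xy}$ is centered and dashed edges do not depend on the state.
- Every other vertex carries $\epsilon$ times an average over $\mu_x$.

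Substitute $\epsilon'=-\epsilon$, which does not change $F_k(\epsilon)$. Only diagrams with at least two solid edges at each vertex survive. These are the intersite watermelon, the solid ring and the graphs in $\mathcal G_k$. Both sides are now polynomials in $\epsilon$, and setting $\epsilon=1$ gives (4). $\square$

As an illustration, take $d=1$ and write $m_{r,x}=\mathbb Es_x^r$. The only graph in $\mathcal G_4$ is the tetrahedron with two opposite dashed edges, so

$$\Gamma^{{\rm int},4}=\frac1{24}\sum_{x\ne y}m_{4,x}m_{4,y}M_{xy}^4+\frac18\operatorname{tr}(\kappa M)^4-\frac18\sum_{x\ne y}\kappa_x^2\kappa_y^2M_{xy}^4.$$

This agrees with the fourth-order Ising result of [1, 2].

At fifth order, the solid edges form either a pentagon or a tetrahedron with one edge missing. In the first case some vertex carries both of its chords. This forces two neighbors on the pentagon onto the same site, and the value vanishes. Thus

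$$\Gamma^{{\rm int},5}=-\frac1{40}\sum_{x\ne y}m_{5,x}m_{5,y}M_{xy}^5-\frac1{10}\operatorname{tr}(\kappa M)^5+\frac14\sum_{x,y,z}m_{3,x}m_{3,y}\kappa_z^2\,M_{xy}M_{xz}^2M_{yz}^2.$$

## 8. The case of simple liquids

The occupation numbers of an ideal gas are unbounded, so Theorem 1 does not apply to it. Its conclusion also fails there.

**Proposition 6.** *Let $\int\rho<\infty$, and let $h$ be bounded, symmetric and of one sign. Suppose that $|h|\ge\delta>0$ on $V\times V$ for a set $V$ with $\int_V\rho>0$. Then the expansion of (15) at $th$, in powers of $t$, has radius of convergence zero.*

*Proof.* The ring and the watermelon of order $k$ are at most exponentially large in $k$. All three-connected graphs with $k$ edges contribute with the same sign.

Take $k=5v$. Keep only the labeled graphs on $v$ vertices that contain a fixed spanning wheel, which has $2v-2$ edges. These graphs are three-connected. For large $v$, their total contribution has modulus at least

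$$\frac1{v!}\binom{\binom v2-2v+2}{3v+2}\,\delta^{5v}\Big(\int_V\rho\Big)^v\ge c^vv^{2v}$$

for some $c>0$. This grows faster than any exponential in $k$. $\square$

The proposition concerns the ordering by powers of the correlations. It says nothing about convergence when (15) is ordered by powers of the density.

## 9. Outlook

For bounded spins with nondegenerate one-site covariances, the weak-correlation expansion converges on the scale set by the operator norm of the data. Its truncation error has a geometric bound that is uniform in the number of spins, relative to the second-order term. For Ising spins and for Potts spins with full pair marginals, formula (4) gives every term of this convergent series.

Several questions remain. Applications to data call for a realistic value of $C$. We have prescribed all intersite covariances, so restricted families of couplings, such as the flavor-diagonal Potts couplings of [1], need a separate inversion argument. Finally, it would be useful to know whether a condition on the structure factor, together with a hard core, makes the density expansion of (15) converge without integrability of $h$.

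## Appendix

### A.1. Small functionals are averages

Let $\Lambda$ be a linear functional on polynomials in finitely many variables $z_i$, and let $r_i>0$. In multi-index notation, suppose that $\Lambda1=1$ and $\sum_{\beta\ne0}|\Lambda z^\beta|\,r^{-\beta}\le1/2$. On the torus $|z_i|=r_i$, the function

$$1+2\operatorname{Re}\sum_{\beta\ne0}(\Lambda z^\beta)\,z^{-\beta}$$

is nonnegative and has mean one. Its mean against $z^\beta$ is $\Lambda z^\beta$. It is therefore a probability density that represents $\Lambda$, applied term by term, on all functions holomorphic near the closed polydisc. Section 5.3 uses the product of these measures over the sites.

### A.2. Finiteness of the constant $B$

Fix the original system and the integers $k,l,p$. We need a bound on $[t^p]\langle P(Ag,\omega)\rangle/\|P\|_\infty$ that is uniform in $P$, in $A$ and in the number of copies. It may depend on everything that has been fixed.

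Write $X=(Ag,\omega)$ and $P(X)=T(X,\dots,X)$, with $T$ a symmetric $(k+l)$-linear form. By polarization, $\|T\|_\infty\le e^{k+l}\|P\|_\infty$, where the norm of a form is its maximum on a product of unit polydiscs.

We expand the moments of $X$ in cumulants. The desired coefficient is then a sum of a bounded number of terms. In each term, the arguments of $T$ are split into groups, and each group is contracted with a Taylor coefficient $c$ of a cumulant tensor of $X$.

We claim that every such $c$, of order $r$ say, satisfies

$$\max_{i_1}\Big(\sum_{i_2,\dots,i_r}|c_{i_1\dots i_r}|^2\Big)^{1/2}\le\text{const}.\tag{16}$$

For $r=1$, this holds because $\langle Ag\rangle=0$ and $\langle\omega_x\rangle$ is the same in every copy.

For $r\ge2$, cumulants that involve different copies vanish. A coefficient of the cumulant tensor of $(g,\omega)$, viewed as an operator from $\ell^2$ to $(\ell^2)^{\otimes(r-1)}$, is thus an orthogonal sum of identical blocks. Its norm does not depend on the number of copies. Applying the contraction $A\oplus1$ to each index does not increase this norm, and (16) follows.

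Littlewood's mixed-norm inequality in its multilinear form (see [18]), a consequence of Khintchine's inequality, states that every $r$-linear form $S$ satisfies

$$\sum_{i_1}\Big(\sum_{i_2,\dots,i_r}|S_{i_1\dots i_r}|^2\Big)^{1/2}\le C_r\|S\|_\infty,$$

with $C_r$ depending only on $r$. By (16) and the Cauchy–Schwarz inequality, contracting a group of arguments with $c$ multiplies the norm of a form by at most a constant. Contracting the groups one after another gives the required bound. Only finitely many triples satisfy $k+l+3p\le N$, so $B<\infty$.
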